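\documentclass[11pt]{elsarticle}

\usepackage{amsmath,amssymb,latexsym,bbm,a4wide}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\def\I{\mathbbm{1}}
\def\bp{\noindent{\it Proof.}\ }
\def\ep{\hfill $\Box$\medskip}
\def\R{{\mathbb R}}
\def\E{{\mathrm E}}
\def\LL{{\mathcal L}}
\def\CC{{\mathcal C}}
\def\eps{\varepsilon}
\def\abs{\mathrm{abs}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{frontmatter}

\title{The maximum stable load of standard CSMA cannot be approximated on general conflict graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the flow-level model of a wireless network whose links run the standard CSMA algorithm, with Poisson flow arrivals, exponential flow sizes and time-scale separation. The conflict graph is arbitrary, and the mean backoff time and mean flow size may depend on the link. We prove that, for any $\delta\in(0,1/2)$, no algorithm can distinguish the networks that are stable at {\it every} load up to a fraction $1-\delta$ of capacity from those that are transient at {\it every} load above a fraction $\delta$. In particular, the maximum stable load cannot be computed within any constant factor, whatever the running time.
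\end{abstract}

\end{frontmatter}

\section{Introduction}

Under the standard CSMA (Carrier Sense Multiple Access) algorithm, a link with data to send competes for the channel at a rate that ignores its backlog. This wastes capacity. Bonald and Feuillet \cite{BF} measured the waste for three links in a line, by calculating the exact stability region. They also showed that the waste disappears, for all topologies, when each flow runs its own copy of the algorithm. Their work leaves one side of the comparison open: given a network and its traffic pattern, what fraction of the capacity does standard CSMA achieve?

A simple formula is unlikely, since the answer for three links already involves the stationary distribution of two coupled queues. An operator who considers changing the protocol needs much less, however. It would be enough to know whether the existing network carries most of its capacity or hardly any of it.

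We show that even this question is undecidable. We use the model of \cite{BF}, with time-scale separation, an arbitrary conflict graph and link-dependent parameters. From any instance of the halting problem we construct a network and a traffic pattern. If the machine halts, the network is stable at all loads up to $99\%$ of capacity. Otherwise it is transient at all loads above $1\%$. These percentages can be taken arbitrarily close to $100\%$ and $0\%$. All parameters are positive rational numbers and every link is fed by its own Poisson arrivals. In both cases, flow-aware CSMA is stable up to full capacity.

The main difficulty is that the network must carry out the same exact computation over a whole range of loads, although its drifts vary with the load and have no known expression. We store numbers as {\it differences} between queue lengths. The wiring is chosen so that the links that are nearly empty at a given time see the same environment as in a perfectly symmetric network. All unknown drifts then cancel, except for one factor common to all stored numbers, and this factor does not affect the computation.

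Section 2 reviews earlier work. Sections 3 and 4 give the model and the result. Section 5 describes a ring of coupled queues that performs the computation, Section 6 implements it with CSMA, and Section 7 analyses its stability. Section 8 lists some open questions.

\section{Related work}

Adaptive versions of CSMA can achieve the whole capacity region \cite{BF,JW}, although aggressive adaptation may cause instability in the absence of time-scale separation \cite{GBW}. With fixed parameters, exact stability conditions are known in special cases, such as complete conflict graphs \cite{VBLP} and the line of three links \cite{BF}. The flow-level model is a system of coupled processors, a class studied in \cite{FI} for two queues and in \cite{BJL} under monotonicity assumptions. Approximations have been derived for random access with many users \cite{BMP,CBLW}. Our result shows that no computable approximation can have a guaranteed accuracy on all networks. That a queueing network can be unstable at a small nominal load goes back to Bramson \cite{Bramson}.

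Gamarnik \cite{G02} proved that the stability of constrained random walks is undecidable. Gamarnik and Katz obtained similar results for multiclass networks with deterministic arrivals and services \cite{GK09} and for the Skorokhod problem \cite{GK10}, in both cases from a given initial state. The second construction passes control around a cycle of coordinates, as ours does. Recently, Baeumer and Kresin \cite{BK} proved that stationarity is undecidable for signed Hawkes processes, which also requires handling all initial states and Poisson fluctuations. These results concern prescribed parameter values. Here the service rates must be those of CSMA, and the answer must persist when all arrival rates are multiplied by a large factor.

We borrow two classical tools: the encoding of stacks by points of a Cantor set \cite{SS}, and the induced chains of a random walk in an orthant \cite{FMM}. Global stability of continuous piecewise linear maps was proved undecidable in \cite{BBKT}, using a theorem of Hooper \cite{Hooper}. We need a variant that tolerates noise and an unknown gain, and prove it directly.

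\section{Model}

\paragraph{Wireless network}
The network consists of $K$ links of unit physical rate, which are the vertices of a conflict graph. A {\it schedule} is a set of links, possibly empty, no two of which conflict. The {\it capacity region} is the convex hull of the indicator vectors of the schedules.

\paragraph{Flow-level dynamics}
The traffic pattern is a vector $\rho$ with positive entries. At {\it load} $\ell>0$, flows arrive at link $k$ as a Poisson process of rate $\ell\rho_k/\sigma_k$ and have exponential sizes of mean $\sigma_k$. The state $z$ gives the number of flows at each link, and link $k$ is {\it empty} if $z_k=0$. Under time-scale separation, link $k$ has a throughput $\phi_k(z)$ in state $z$, and its flows leave at total rate $\phi_k(z)/\sigma_k$. This defines a Markov process $Z(t)$, whose generator is denoted by $\LL$.

\paragraph{Stability condition}
The network is {\it stable} if $Z(t)$ is positive recurrent. We call $\rho$ {\it normalized} if $\ell=1$ is the largest load for which $\ell\rho$ lies in the capacity region. The load is then the offered fraction of capacity. The maximum stable load can be defined in two ways:
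$$
\ell_-=\sup\{\ell:\mbox{stable at all loads in }(0,\ell]\},\qquad
\ell_+=\sup\{\ell:\mbox{stable at load }\ell\}.
$$
For flow-aware CSMA and normalized $\rho$, both are equal to 1 \cite[Theorem 1]{BF}.

Throughout, $|\cdot|$ is the $L^1$ norm. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on the network and on the load.

\section{Standard CSMA}

\paragraph{Equivalent scheduling}
Let $\alpha_k$ be the mean packet transmission time of link $k$ divided by its mean backoff time. As shown in \cite[Section 4]{BF}, standard CSMA uses each schedule $S$ with probability proportional to
\begin{equation}\label{eq:gibbs}
\prod_{k\in S}\alpha_k\I(z_k>0),
\end{equation}
and $\phi_k(z)$ is the probability that $k\in S$. The throughputs thus depend only on the set of empty links. Those of non-empty links are bounded away from zero, so $Z(t)$ is irreducible.

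\paragraph{Undecidability}
Fix a Turing machine $U$ whose halting problem on binary words is undecidable.

\begin{theorem}\label{main}
There is an algorithm which, given a binary word $w$ and a rational $\delta\in(0,1/2)$, returns a conflict graph and positive rational parameters $\alpha_k,\sigma_k,\rho_k$, with $\rho$ normalized, such that in the above model of standard CSMA:
\begin{enumerate}
\item[(i)] if $U$ halts on $w$, the network is stable at every load $\ell\in(0,1-\delta]$;
\item[(ii)] otherwise, the network is transient at every load $\ell\ge\delta$.
\end{enumerate}
\end{theorem}

We have $\ell_+\ge \ell_-\ge1-\delta$ in the first case and $\ell_-\le\ell_+\le\delta$ in the second. Taking $\delta$ small gives the following.

\begin{cor}
No algorithm computes $\ell_-$, or $\ell_+$, for all networks with rational parameters and normalized traffic pattern, either within a fixed multiplicative factor or within a fixed additive error smaller than $1/2$.
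\end{cor}

The additive bound is sharp, since the constant answer $1/2$ has error at most $1/2$. The next three sections prove Theorem \ref{main}.

\section{A ring of coupled queues}

\paragraph{A piecewise linear map}
We first turn the halting problem into a question about growth. Let $\abs$ denote the coordinatewise absolute value.

\begin{prop}\label{map}
One can compute from $w$ rational matrices $W_1,\ldots,W_d$ such that the map
$$\Phi(s)=\abs(W_d\cdots\abs(W_2\,\abs(W_1s)))$$
from $\R_+^n$ to itself has the following properties.
\begin{enumerate}
\item[(a)] If $U$ halts on $w$, then $|(\gamma^d\Phi)^i(s)|\le C2^{-i}|s|$ for all $\gamma\in[0,2]$, $s\in\R^n_+$ and $i\ge0$.
\item[(b)] Otherwise, there is a non-zero integer vector $s^*\ge0$ with the following property. Let $\gamma\in[1/2,2]$ and $C_0>0$. For all large $u$, any finite sequence in $\R_+^n$ with
$$s_0=us^*,\qquad |s_{i+1}-\gamma^d\Phi(s_i)|\le C_0\max_{i'\le i}|s_{i'}|^{3/4}$$
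satisfies $|s_i|\ge cu(3/2)^i$.
\end{enumerate}
The depth $d\ge 2$, the sizes of the matrices and a bound on their entries do not depend on $w$. Some entry of $W_1$ is equal to 1.
\end{prop}

The proof is deferred to the Appendix.

\paragraph{Ideal service rates}
The {\it ring} has $3L$ links, grouped into {\it cells} $C_j=\{(j,1),(j,2),(j,3)\}$. The two indices are taken modulo $L$ and modulo 3. The state of the ring is denoted by $x$, and flows arrive at unit rate at each link. A cell is empty if its three links are. If the set of indices of the empty cells is $\{j\}$ or $\{j-1,j\}$, the cells $C_j$ and $C_{j+1}$ are {\it open} and the others are closed. In all other cases, every cell is open.

Let $r_{i,a}(x)=1$ if the set of empty ring links is
$$\{(i,a+t)\}\cup C_{i-1-t}\quad\mbox{for some }t\in\{0,1,2\},$$
and $r_{i,a}(x)=0$ otherwise. At most one of these functions is non-zero in any state. Only $t=0$ is used by the computation; the other two patterns provide a symmetry needed in Lemma \ref{sym}.

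Let $\chi=(1,-1,0)$ and $\chi'=(2,-1,-1)$, and let $\xi\in\{0,1\}$ be an external switch. The {\it ideal rate} $\bar\mu_k$ of an empty link is 0. For a non-empty link $k=(b,a')$ whose cell has $e$ empty links, it is
\begin{equation}\label{eq:ideal}
\bar\mu_k=\I(C_b\mbox{ open})\big(\nu_e+\nu_0\xi\I(e=1)\big)
+\sum_{i:\,b\notin\{i-4,\ldots,i+1\}}\ \sum_{a=1}^3\Big(\frac18+h_{bi}\chi_a\chi'_{a'}\Big)r_{i,a}(x).
\end{equation}
We call the double sum the {\it write term}.

The rate $\nu_1$ will be small and $\nu_2$ large. Informally, cell $C_j$ stays empty while $C_{j+1}$ is drained and all other cells fill up. Differences between the three queues of $C_{j+1}$ are copied to other cells by the write term, and then $C_{j+1}$ takes the place of $C_j$. The switch is used to stop this mechanism at low loads.

\paragraph{Wiring}
Call the rows of $W_l$ the coordinates of {\it layer} $l$, and identify layer $d$ with layer 0, the input of $\Phi$. Give each coordinate $p$ of layers $0,\ldots,d-1$ two cells $p^+$ and $p^-$. Place these cells at positions $6,12,\ldots,L-6$ in increasing order of layers, which defines $L$. For $p$ in layer $l-1$ and $p'$ in layer $l$, set
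$$
h_{bi}=\pm\frac{\nu_1}{3}W_l(p',p)\quad\mbox{for } b=p'^{\pm},\ i\in\{p^+,p^-\}.
$$
All other $h_{bi}$ are zero. We take $\nu_0=4L$ and a rational $\nu_1\in(0,1]$ so small that $|h_{bi}|\le1/16$ for all $w$. The write term then lies in $[0,1/4]$.

An integer $\nu_2\ge\nu_0$ and a rational tolerance $\eta\in(0,1/7)$ will be fixed in Lemma \ref{est}. They depend neither on $w$ nor on $\delta$, so they can be built into the algorithm of Theorem \ref{main}.

\section{Implementation by CSMA}

We now add auxiliary links so that CSMA gives the ring links approximately their ideal rates. Choose $\omega$, the inverse of an integer, such that all coefficients in (\ref{eq:ideal}) are multiples of $\omega$. Add $J_0$ links called {\it meters}, and let $\xi$ be the indicator that they are all empty. Let $E$ denote the set of empty ring links and meters. Splitting each term of (\ref{eq:ideal}) into units of size $\omega$ gives
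$$
\bar\mu_k=\I(x_k>0)\,\omega\sum_{G:\,k_G=k}r_G(E).
$$
Here $G$ ranges over a finite list of {\it gadgets}, each with a {\it target} link $k_G$ and a Boolean {\it rule} $r_G$.

\paragraph{Links}
Let $\eps$ be the inverse of a large integer and $\sigma=\eps^2/\omega$. Each gadget $G$ has $\eps^{-3}$ {\it sensors}, and one {\it decoder} $(G,E')$ for each set $E'$ of ring links and meters. There is a single {\it blocker}. The decoders and the blocker are the {\it helpers}; their number $H$ does not depend on $\eps$. There are also $J_2$ {\it jammers} and some {\it contexts}. Each $\alpha_k$ is a power of a number $\alpha_*$, with the exponent given below.

\begin{center}
\begin{tabular}{llll}
Link & Exponent & $\rho_k$ & $\sigma_k$\\ \hline
ring link & $6\eps^{-3}$ & $\sigma$ & $\sigma$\\
meter & $6\eps^{-3}$ & $1/8$ & $\sigma$\\
sensor & $2$ & $(1-\eps)\eps^4$ & $\sigma'$\\
decoder $(G,E')$ & $(6+3|E'|)\eps^{-3}$ & $(1-\eps^2)/(8H)$ & $\sigma'$\\
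blocker & $6\eps^{-3}+1$ & $(1-\eps^2)/(8H)$ & $\sigma'$\\
jammer & $1+{}$sum over all links above & $1/8$ & $\sigma$\\
context & $1+{}$sum over all links above & see below & $\sigma''$
\end{tabular}
\end{center}

Each context {\it allows} certain links, and conflicts with all other links, including the other contexts.

\begin{center}
\begin{tabular}{lll}
Context & Allowed links & $\rho_k$\\ \hline
probe, one per gadget $G$ & ring, meters, sensors and decoders of $G$ & $\eps^3$\\
actuator, one per sensor of $G$ & this sensor, $k_G$, the blocker & $\eps^5$\\
private & all sensors & $\eps^4$\\
private, one per helper & this helper & $1/(8H)$\\
private & all meters and jammers & $1/4$
\end{tabular}
\end{center}

The remaining conflicts are as follows.
\begin{itemize}
\item Any two helpers conflict.
\item The blocker conflicts with all ring links and all sensors.
\item Decoder $(G,E')$ conflicts with the links of $E'$ and, if $r_G(E')=1$, with the sensors of $G$.
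\item Each jammer conflicts with all helpers and sensors. The first $J_1$ jammers also conflict with all ring links.
\end{itemize}

Informally, the jammers waste the time left free by the contexts. All other service is then proportional to $\ell$, like the arrivals, which is why one network works over a range of loads. The probe of $G$ drains the sensors of $G$ unless $r_G(E)=1$. Each actuator allows a line of three links, in which the target beats the blocker only with the help of a non-empty sensor.

\paragraph{Parameters}
Choose $J_0$ with $(1-\delta/8)^{J_0}\le\eta$ and let $\delta_1=\min(\delta,\eta/(J_0+1))$. Next choose $\eps$ small. In this section, the constants implied by $O(\cdot)$ depend only on $J_0$, $\omega$ and the list of gadgets, and can be computed from them; hence so can a suitable $\eps$. In particular, we require that $\sigma\le1/8$ and that the $\rho_k$ of the contexts sum to at most $1/2$. Then choose, in this order,
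$$
J_1\mbox{ with }(1-\delta_1/8)^{J_1}\le\delta_1\eps^3,\qquad \delta_2=\min(\delta_1,1/J_1),\qquad \zeta=\delta_2\eps^6,
$$
$$
J_2\ge J_1\mbox{ with }(1-\delta_2/8)^{J_2}\le\zeta,\qquad
\alpha_*=\frac{2^K}\zeta,\qquad \sigma'=\frac{\zeta^2\sigma}{76K},\qquad\sigma''=\frac{\zeta\sigma'}{12K}.
$$
The vector $\rho$ lies in the capacity region. Indeed, each context $k$ can be given a fraction $\rho_k$ of the time, the other auxiliary links can be served during their private contexts, and the ring links during the remaining time.

\paragraph{Averaging}
Write $z=(x,y)$ and $Z=(X,Y)$, where $y$ is the state of the auxiliary links. We allow some ring links to be {\it frozen}, that is, $x_k=\infty$. Ring link $k$ has arrival rate $\ell$ and service rate $\ell\mu_k$, where $\mu_k=\phi_k/(\ell\sigma)$. For a function $f$ of the state, define
$$
\av{f}=\limsup_{T\to\infty}\ \sup_x\ \frac1T\,\E_{(x,0)}\int_0^Tf(Z(t))\,dt.
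$$
This functional is monotone and subadditive.

\begin{prop}\label{impl}
The network has the following properties.
\begin{enumerate}
\item[(a)] For each $\ell\le1$, there is a seminorm $\|y\|$, comparable to $|y|$ for $y\ge0$, such that $\LL\|y\|^2\le C-c|y|$ in all states.
\item[(b)] For $\ell\in[\delta_1,1]$, we have $\av{g\,(\mu_k-\bar\mu_k)}\le\eta$ for every ring link $k$ and every function $g(x)$ with $|g|\le1$. For $\ell\in[\delta,1]$, we also have $\av{\xi}\le\eta$.
\item[(c)] The network is stable for all $\ell\le\delta_1$.
\end{enumerate}
\end{prop}
\bp
Let $q=1-\zeta$, so that $\alpha_k/(1+\alpha_k)\ge q$ for all $k$. By (\ref{eq:gibbs}), within any family of available schedules, those whose total exponent is not maximal have conditional probability at most $\zeta$. Contexts are denoted by $o$.

(a) Let $\Sigma=\sum_oy_o$. If $\Sigma>0$, some context is active with probability at least $3/4$. Hence $\sigma''\LL\Sigma^2\le(3-\Sigma)/2$, and $\av\Sigma\le3$.

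Let $k$ be any other auxiliary link, $o$ its private context and $\theta=\sigma''/\sigma_k\le1$. Put $D=y_k-q\theta y_o$. Then
$$\sigma_k\LL D=\ell(\rho_k-q\rho_o)-(\phi_k-q\phi_o)\in[-2,2].$$
If $y_k>0$, then $\phi_k\ge q\phi_o$, and this quantity is at most $-\ell\eps^5/2$. Therefore
$$
\sigma_k\LL(D^2+10\theta^2\Sigma^2)\le19-\ell\eps^5y_k-\theta\Sigma.
$$
The sum of these quadratic forms defines $\|y\|^2$. We also obtain $\av{y_k}\le19/(\ell\eps^5)$, and $\E|Y(T)|=O(\sqrt T)$ for a fixed network and load, starting from $y=0$.

(b) Assume first only that $\ell\in[\delta_2,1]$. Throughputs are at most 1, so meters and jammers dominate independent $M/M/1$ queues of load $\ell/8$. For any $J$ of them,
\begin{equation}\label{eq:idle}
\av{\I(\mbox{these $J$ links are all empty})}\le(1-\ell/8)^J.
\end{equation}
This proves the claim on $\xi$.

If a bounded function $g$ does not depend on $y_k$, then
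\begin{equation}\label{eq:cons}
g\,(\phi_k-\ell\rho_k)=\sigma_ky_k\LL g-\sigma_k\LL(gy_k).
\end{equation}
By Dynkin's formula and (a), the last term does not contribute to time averages.

Let $k$ be a link that is not a context. Write $\phi_k=\phi_k^*+\sum_o\phi_o\phi_k^o$. Here $\phi_k^*$ is the probability that $k$ is active and no context is, and $\phi_k^o$ is the probability that $k$ is active given that $o$ is. The latter does not depend on the state of the contexts. Put $\tilde\phi_k=\sum_o\rho_o\phi_k^o$.

In the following, $g$ is any function of the ring links and meters with $|g|\le1$. Apply (\ref{eq:cons}) to each context $o$ and the function $g\phi_k^o$, and sum over $o$. Since $|\LL(g\phi_k^o)|\le4K/\sigma'$ and $\av\Sigma\le 3$, we get
\begin{equation}\label{eq:ctx}
\av{g\,(\phi_k-\phi_k^*-\ell\tilde\phi_k)}\le\zeta.
\end{equation}
Let $k$ be a sensor or a helper. Since $|\LL g|\le4K/\sigma$, (\ref{eq:cons}) gives $\av{g\,(\phi_k-\ell\rho_k)}\le\zeta$. Moreover, $\phi_k^*\le\zeta$ unless all jammers are empty, so $\av{\phi_k^*}\le2\zeta$ by (\ref{eq:idle}). Hence
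\begin{equation}\label{eq:bal}
\av{g\,(\tilde\phi_k-\rho_k)}\le4\zeta/\ell\le4\eps^6.
\end{equation}

For a helper, $\tilde\phi_k\le\I(y_k>0)/(8H)+O(\eps^2)$. Taking $g=-1$ in (\ref{eq:bal}) gives $\av{\I(y_k=0)}=O(\eps^2)$. Thus the indicator $I$ that some helper is empty satisfies $\av I=O(\eps^2)$.

Suppose that $I=0$ and that the probe of $G$ is active. The schedule of maximal exponent then uses the decoder $(G,E)$ of the true empty set $E$. Indeed, using $(G,E')$ instead loses $3\eps^{-3}|E\triangle E'|$ on the decoder, ring links and meters, using no decoder loses at least $6\eps^{-3}$, and the sensors contribute at most $2\eps^{-3}$. For a sensor $k$ of $G$, with $r=r_G(E)$, it follows that
$$
\tilde\phi_k=\I(y_k>0)\big(\eps^4+\eps^3(1-r)\big)+O(\eps^5+\eps^3I).
$$
Taking $g=1-r$ and $g=-r$ in (\ref{eq:bal}) gives $\av{|\I(y_k>0)-r|}=O(\eps)$.

Suppose that $I=0$ and that an actuator is active. The schedule of maximal exponent contains the target if and only if both the target and the sensor are non-empty. So, for a ring link $k$,
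$$
\tilde\phi_k=\I(x_k>0)\,\eps^5\sum_{k'}\I(y_{k'}>0)+O(\eps^3+\eps^2I),
$$
where $k'$ ranges over the sensors of the gadgets with target $k$. Thus $\av{|\tilde\phi_k/\sigma-\bar\mu_k|}=O(\eps)$. With $\mu_k^*=\phi_k^*/(\ell\sigma)\ge0$, (\ref{eq:ctx}) gives
\begin{equation}\label{eq:avg}
\av{g\,(\mu_k-\mu_k^*-\bar\mu_k)}\le O(\eps)\le\eta/2.
\end{equation}
Finally, $\phi^*_k\le\zeta$ unless the first $J_1$ jammers are empty. For $\ell\ge\delta_1$, (\ref{eq:idle}) gives $\av{\mu_k^*}=O(\eps)\le\eta/2$, which proves (b).

For (c) and for later use we need a drift criterion. It relies on (a) only and is proved in the Appendix.

\begin{lemma}\label{drift}
Let $\ell\le 1$ and fix the set of frozen links. Let $F\ge0$ be a Lipschitz function of the other ring coordinates such that $\av{\I(F\ge R)(\LL F+c_0)}<c_0$ for some $R,c_0>0$. Then, for some $R'$, the hitting time $\tau$ of $\{F\le R',\,y=0\}$ satisfies $\E_{(x,y)}\tau^2\le C(1+F(x)+|y|)^2$.
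\end{lemma}

(c) Let $\ell\in[\delta_2,\delta_1]$. Whenever $x\ne0$, some non-empty cell is open, so that $\sum_k\bar\mu_k\ge4L\xi$. Any non-empty link $k$ satisfies
\begin{equation}\label{eq:free}
\phi_k\ge q\Big(1-\sum_{k'\sim k}\phi_{k'}\Big),
\end{equation}
where $\sim$ denotes conflict. Meters conflict only with contexts and helpers. Hence $1-\xi$ is at most the total throughput of the meters divided by $q$, plus that of the contexts and helpers. By (\ref{eq:cons}) with $g=1$, we get $\av{1-\xi}\le\ell(J_0+1)\le\eta$. Together with (\ref{eq:avg}), this gives
$$\Big\langle\I(x\ne0)\Big(4L-\sum_k\mu_k\Big)\Big\rangle\le7L\eta<L.$$
Lemma \ref{drift} applies with $F=|x|$, $R=1$ and $c_0=\ell L$, so the network is stable.

Now let $\ell<\delta_2$. For each ring link $k$, put $D_k=\sigma x_k+q\sum_{k'\sim k}\sigma_{k'}y_{k'}$. If $x_k>0$, (\ref{eq:free}) gives $\LL D_k\le\ell(6+J_1)/8-q\le7/8-q<0$. Thus $\LL D_k^2\le C+C|y|-cx_k$. By (a), the sum of the $D_k^2$ and a large multiple of $\|y\|^2$ satisfies Foster's criterion.
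\ep

\section{Stability analysis}

In this section $\ell\in[\delta_1,1]$. We change the time unit so that ring link $k$ has arrival rate 1 and service rate $\mu_k$. Let $\bar\LL$ be the generator of the ring with the ideal rates $\bar\mu_k$.

\paragraph{Faces}
A {\it face} is a set $B=C_j\cup B'$, where $B'$ is a proper subset of $C_{j+1}$. Its {\it induced chain} is the network in which all ring links outside $B$ are frozen. For a subset $A$ of a cell, let $|x_A|=\sum_{k\in A}x_k$ and
$$
Q_A(x)=\sum_{\{k,k'\}\subset A}(x_k-x_{k'})^2+\frac{\nu_1}6|x_A|^2.
$$

\begin{lemma}\label{lyap}
If $\eta$ is small enough, depending only on $L,\nu_1,\nu_2$, then Lemma \ref{drift} applies in each of the following cases:
\begin{enumerate}
\item[(i)] the links outside a face $C_j\cup B'$ are frozen, and $F=(Q_{C_j}+Q_{B'})^{1/2}$;
\item[(ii)] the links outside $C_j\cup C_{j+1}$ are frozen, and $F=Q_{C_{j+1}}^{1/2}$;
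\item[(iii)] no link is frozen, and $F=\min_jQ_{C_j}^{1/2}$.
\end{enumerate}
\end{lemma}
\bp
In each case, when $F>0$, the cells on which $F$ depends are open and have no write term. Let $A$ be the set of non-frozen links of such a cell, $e$ its number of empty links and $\nu$ the common ideal rate of its non-empty links. Expanding the squares gives
$$
\bar\LL Q_A\le-2\nu e|x_A|+\frac{\nu_1}3|x_A|\big(|A|-\nu(|A|-e)\big)+9(1+\nu).
$$
The first two terms sum to at most $-\nu_1|x_A|/3$ if $e=0$, and to at most $-\nu|x_A|$ if $e\in\{1,2\}$. Hence
\begin{equation}\label{eq:Q}
\bar\LL Q_A\le-\nu_1|x_A|/6\quad\mbox{when }|x_A|\ge R_0,
\end{equation}
where $R_0$ depends only on $L$ and $\nu_1$. By concavity of the square root and of the minimum, $\bar\LL F\le-c_0<0$ when $F$ is large. The difference $\LL F-\bar\LL F$ is a sum of terms $g_k(x)(\mu_k-\bar\mu_k)$, with $|g_k|$ at most the Lipschitz constant of $F$. Proposition \ref{impl}(b) completes the proof.
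\ep

By case (i), each induced chain is positive recurrent, and its hitting time of 0 has a finite second moment. Let $\pi_B$ be its stationary distribution. The {\it drift} of a frozen link $k$ is $u_k(B)=1-\pi_B(\mu_k)$.

\paragraph{Exact form of the drifts}
We cannot calculate the drifts. The next lemma, which is the key to the proof, shows that they nevertheless satisfy exact identities at every load.

\begin{lemma}\label{sym}
There are numbers $v_e,\kappa_e$, $e=0,1,2$, such that for every face $B=C_j\cup B'$ with $|B'|=e$,
\begin{align*}
u_k(B)&=-v_e&&\mbox{for }k\in C_{j+1}\setminus B',\\
u_{(b,a')}(B)&=\bar u_b(B)-\kappa_e\,h_{b,j+1}\,\chi'_{a'}\sum_{a:\,(j+1,a)\in B'}\chi_a&&\mbox{for }b\notin\{j,j+1\},
\end{align*}
where $\bar u_b(B)$ does not depend on $a'$.
\end{lemma}
\bp
Sum the weights (\ref{eq:gibbs}) over the activity of the frozen links. These links have a common parameter $\alpha$ and no mutual conflict. The weight of each schedule of the other links is thus multiplied by $(1+\alpha)^f$, where $f$ is the number of frozen links that it leaves free.

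We have $f=0$ if the schedule contains the blocker, a private context or one of the first $J_1$ jammers. Otherwise, there are three cases. If it contains an actuator of $G$, then $f=\I(k_G\mbox{ frozen})$. If it contains a decoder $(G,E')$, then $f$ is the number of frozen links outside $E'$. If it contains neither, all frozen links are free.

Two operations on a single gadget $G$ therefore leave the induced chain unchanged:
\begin{itemize}
\item[(T)] replacing its target, if frozen, by another frozen link;
\item[(R)] replacing its rule by $r_G\circ\varpi^{-1}$, where $\varpi$ is a permutation of the frozen links, and renaming each decoder $(G,E')$ as $(G,\varpi E')$, along with its private context.
\end{itemize}
The same three cases show that, for a frozen link $k$,
$$
\pi_B(\mu_k)=\sum_{G:\,k_G=k}A_G+\sum_GP_G(k)+P_0.
$$
Here $A_G$ comes from the schedules containing an actuator of $G$, $P_G(k)$ from those containing a decoder of $G$, and $P_0$ does not depend on $k$. Operation (T) changes none of these quantities. Operation (R) only replaces $P_G$ by $P_G\circ\varpi^{-1}$. In particular, $P_G$ is invariant under the permutations of frozen links that preserve $r_G$.

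Consider the {\it reference} network in which all $h_{bi}$ are zero. It has the same number of gadgets, and we give it the same parameters. It is invariant under rotation of the ring and under any permutation within a cell. The first identity of the lemma thus holds for this network, and the three links of any other frozen cell have equal drifts.

By (T), two gadgets with the same rule $r_{i,a}$ and frozen targets play identical roles in the induced chain. They have the same value $A_G$, say $A_{i,a}(B)$. Exchanging the links $(i,1)$ and $(i,2)$ exchanges the rules $r_{i,1}$ and $r_{i,2}$, up to an exchange of the cells $C_{i-2}$ and $C_{i-3}$. When these two cells are frozen, the latter exchange is an operation (R). This covers the indices $i$ for which $C_i$ meets $B$. When $C_i$ is frozen, a cyclic permutation of its links is itself an operation (R), so that $A_{i,a}(B)$ does not depend on $a$.

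The same remark makes the invariance of the reference network precise. Rotations of the ring and cyclic permutations within a cell preserve its list of gadgets. A transposition within $C_j$ or $C_{j+1}$ preserves this list up to operations (R) that exchange two whole cells among $C_{j-1},C_{j-2},C_{j-3}$. These operations affect neither the $A_G$ nor the service of $C_{j+1}$. Only these symmetries are used, and they give
\begin{equation}\label{eq:A}
A_{i,1}(B)-A_{i,2}(B)=\I(i=j+1)\,\omega\kappa_e\sum_{a:\,(j+1,a)\in B'}\chi_a
\end{equation}
for some $\kappa_e$ that depends only on $e$.

In the actual network, the number of gadgets with rule $r_{i,a}$ and target $(b,a')$ differs from its reference value by $h_{bi}\chi_a\chi'_{a'}/\omega$. We obtain this change in one of two ways.

If $b\notin\{j,j+1\}$, we use operations (T) within $C_b$, which is possible because $\sum_{a'}\chi'_{a'}=0$. The mean service rate of $(b,a')$ changes by $h_{bi}\chi'_{a'}(A_{i,1}-A_{i,2})/\omega$. By (\ref{eq:A}), this is the term in the statement.

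If $b\in\{j,j+1\}$, we keep the targets and change the rules, which is possible because $\sum_a\chi_a=0$. Since $b\notin\{i-4,\ldots,i+1\}$, the cells $C_{i-1},C_{i-2},C_{i-3}$ are frozen. Permuting these three cells cyclically turns $r_{i,a}$ into $r_{i,a\pm1}$, so the change is an operation (R). Permutations within any of these cells preserve $r_{i,a}$, so $P_G$ is constant on each of them. The change in $P_G$ is therefore constant on each cell and zero on $C_{j+1}$. It only affects the terms $\bar u_b(B)$.
\ep

Define the {\it gain}
$$\gamma=\nu_1\left(\frac{\kappa_1}{v_1}-\frac{\kappa_2}{v_2}\right).$$

\begin{lemma}\label{est}
The constants $\nu_2$ and $\eta$ can be chosen, independently of $w$, $\delta$ and $\ell$, so that $v_0\ge3L$, $v_1>0$, $v_2>0$, $|\gamma|\le2$, and $u_k(B)\in[1/2,1]$ for every face $B=C_j\cup B'$ and $k\notin C_j\cup C_{j+1}$. Moreover, $\gamma\ge1/2$ if $\ell\ge\delta$.
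\end{lemma}
\bp
In this proof, constants depend only on $L$ and $\nu_1$. Write $\pi=\pi_B$. By the ergodic theorem and Proposition \ref{impl}(b), $|\pi(g(\mu_k-\bar\mu_k))|\le\eta$ for any $g(x)$ with $|g|\le1$. The distribution $\pi$ has a finite mean, so $\pi(\LL f)=0$ for Lipschitz $f$. Hence $\pi(\bar\LL f)=O(\eta)$ for each of the test functions below.

Let $A=C_j$, or $A=B'$ if $|B'|=2$. Let $p$ be the probability that exactly two links of $A$ are empty. We claim that
\begin{equation}\label{eq:p}
\pi(|x_A|>0)\le Cp+O(\eta).
\end{equation}
Take $f=\max(Q_A^{1/2},2)$. Then $\bar\LL f=0$ when $|x_A|=0$. Also $\bar\LL f\le C$ everywhere, because departures at rate $\nu_2$ do not increase $f$. By (\ref{eq:Q}), $\bar\LL f\le-c$ when $|x_A|$ exceeds some $R_1$. Thus $\pi(|x_A|>R_1)\le C\pi(0<|x_A|\le R_1)+O(\eta)$.

Consider a state of $A$ with $|x_A|\le R_1$ and at most one empty link. At most $R_1$ departures, each of ideal rate at least $\nu_1$, lead from it to the set of states with at least two empty links. This set is left only from states with exactly two empty links, at rate 2. The intermediate states are left at rate at most $C$. Taking for $f$ the indicator of this set, and then those of the intermediate states in reverse order, bounds the probability of the initial state by $Cp+O(\eta)$. This proves (\ref{eq:p}).

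For $A=C_j$, the function $f=|x_A|$ gives $\nu_2p\le3+O(\eta)$, so that
$$\pi(C_j\mbox{ not empty})=O(1/\nu_2+\eta).$$
The cells other than $C_j$ and $C_{j+1}$ are closed when $C_j$ is empty. Their links thus have drift between $3/4-O(1/\nu_2+\eta)$ and 1. For $A=B'$ with $|B'|=2$, (\ref{eq:p}) reads $1-p\le Cp+O(\eta)$. Hence $p\ge c$ for small $\eta$, and $v_2\ge c\nu_2-2$. Clearly $v_0=\nu_0-1+O(\eta)$.

Now let $B'=\{k\}$ with $k=(j+1,1)$. From $\pi(\mu_k)=1$ we get $\pi(x_k=0)=1-1/\nu_0+O(\eta)$. The ideal rate of the other two links of $C_{j+1}$ exceeds that of $k$ by $(\nu_1+\nu_0\xi)\I(x_k=0)$. Therefore
$$
v_1=\nu_1(1-1/\nu_0)+\nu_0\,\pi(\xi=1,x_k=0)+O(\eta).
$$
The middle term is non-negative, and is $O(\eta)$ if $\ell\ge\delta$.

Finally, choose $j$ and $b$ with $h_{b,j+1}=\nu_1/3$. Comparing the drifts of $(b,1)$ and $(b,2)$ in Lemma \ref{sym} with (\ref{eq:ideal}) gives
$$
\kappa_1=1-1/\nu_0+O(1/\nu_2+\eta),\qquad|\kappa_2|\le1+O(\eta).
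$$
It remains to take $\nu_2$ large, and then $\eta$ small enough for these estimates and for Lemma \ref{lyap}.
\ep

\paragraph{Mean dynamics}
For a real vector $x\ge0$, let $x_{(1)}\le x_{(2)}\le x_{(3)}$ be its entries in $C_{j+1}$, and let $x_{(0)}=0$. For $e=0,1,2$, let $t_e=(x_{(e+1)}-x_{(e)})/v_e$, and let $B_e$ consist of $C_j$ and the $e$ lowest links of $C_{j+1}$. The {\it step} $T_j$, which {\it reads} cell $C_{j+1}$, is defined by
$$
(T_jx)_k=x_k+\sum_{e=0}^2t_eu_k(B_e)\quad\mbox{for }k\notin C_j\cup C_{j+1},\qquad (T_jx)_k=0\quad\mbox{otherwise.}
$$
It is continuous, piecewise linear and homogeneous, hence Lipschitz. A {\it round} is $T_*=T_{L-1}\circ\cdots\circ T_0$.

The {\it signal} of cell $b$ is $x_{(b,2)}-x_{(b,1)}$. We say that $x$ {\it carries} $s\in\R^n$ if $C_0$ is empty, $x_{(b,2)}=x_{(b,3)}$ for all $b$, the cells $p^\pm$ of layer 0 have signals $\pm s_p$, and all other signals are zero.

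\begin{lemma}\label{round}
For any $x\ge0$, the state $T_*x$ carries some vector $s'$. If $x$ carries $s$, then
$$\abs(s')=|\gamma|^d\,\Phi(\abs(s)),\qquad|T_*x|\le|x|/3+C|s|.$$
\end{lemma}
\bp
Each cell is reset when it is read. By Lemma \ref{sym}, its last two links then receive equal increments, and its signal changes only when a cell of the preceding layer is read. The changes in $p^+$ and $p^-$ are opposite. Only the cells of layer 0 are written to after being read in the same round. This proves the first claim.

Suppose that cell $i$ is read with signal $\lambda$ and equal last two entries. If $\lambda\ge0$, then $t_1=\lambda/v_1$ and $t_2=0$. If $\lambda<0$, then $t_1=0$ and $t_2=|\lambda|/v_2$. By Lemma \ref{sym}, the signal of cell $b$ increases by
$$3h_{bi}\left(\frac{\kappa_1}{v_1}\lambda^+-\frac{\kappa_2}{v_2}\lambda^-\right).$$
Reading the two cells $p^\pm$, with signals $\pm\lambda$, thus adds $\pm\gamma W_l(p',p)|\lambda|$ to the signal of $p'^\pm$. The formula for $s'$ follows by induction over the layers.

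All signals are at most $C|s|$ during the round. Since drifts are at most 1 and $v_0\ge3L$, each step changes the total content by at most $-3x_{(1)}+3Lx_{(1)}/v_0+C|s|\le-2x_{(1)}+C|s|$. A cell only grows until it is read, so $x_{(1)}$ is at least one third of its initial content minus $C|s|$. Summing over the steps gives the last claim.
\ep

\paragraph{Stochastic dynamics}
Let $\CC_j(m)$ be the set of states in which $y=0$, cell $C_j$ is empty, and every other ring link has at least $m\ge 1$ flows.

\begin{lemma}\label{step}
Start from $(x,0)\in\CC_j(m)$ and let $N\ge m$ be the largest entry of $x$ in $C_{j+1}$. There is a stopping time $\tau\le CN$ such that, with probability at least $1-Cm^{-1/4}$:
\begin{itemize}
\item the links outside $C_j\cup C_{j+1}$ stay non-empty on $[0,\tau]$ and have at least $cN$ flows at time $\tau$;
\item $Z(\tau)\in\CC_{j+1}(\sqrt N)$ and $|X(\tau)-T_jx|\le CN^{3/4}$.
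\end{itemize}
\end{lemma}
\bp
We may assume that $m$ is large. Consider first an induced chain, with state $\hat Z(t)$ on the non-frozen links and initial state $\hat z$. Let $M_k(t)$ be the number of arrivals minus departures at a frozen link $k$. For $T\ge1$,
\begin{equation}\label{eq:reg}
\E\sup_{t\le T}\Big(|\hat Z(t)|+\sum_{k\notin B}|M_k(t)-u_k(B)t|\Big)\le C(|\hat z|+\sqrt T).
\end{equation}
Indeed, by Lemma \ref{lyap}(i), the chain reaches 0 in mean time at most $C(1+|\hat z|)$. The subsequent cycles are i.i.d., and their lengths and numbers of jumps have finite second moments. On average at most $CT$ of them start before $T$. Doob's inequality bounds the centered sums over complete cycles, and the largest cycle is at most the square root of the sum of their squares.

Now freeze the links outside $C_j\cup C_{j+1}$, but keep counting their flows. This agrees with the true process as long as these counts are positive. For $e=0,1,2$, let {\it phase} $e$ be the period during which exactly $e$ links of $C_{j+1}$ have visited 0. In this phase the process is the induced chain of the face formed by $C_j$ and these $e$ links.

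Up to time $T$ or the end of phase 2, whichever comes first, consider the content of the current face and of the auxiliary links, and the distance of the other counts from the piecewise linear path whose slopes are the drifts of the current face. Let $\Delta(T)$ be the supremum of these quantities. Three applications of (\ref{eq:reg}) give $\E\Delta(T)\le C\sqrt T$.

The links outside $C_j\cup C_{j+1}$ start from at least $m$ and have slopes at least $1/2$. If one of them reaches 0 during these phases, then $\Delta(2^im)\ge2^{i-2}m$ for some $i\ge0$. By Markov's inequality, this has probability at most $Cm^{-1/2}$.

Take $T=2N/\min_ev_e$. With probability at least $1-CN^{-1/4}$, we have $\Delta(T)\le N^{3/4}$. The links of $C_{j+1}$ that have not yet visited 0 share the slope $-v_e$. Hence phase 2 ends before $T$, and phase $e$ lasts $t_e+O(N^{3/4})$. Its face is $B_e$ unless $t_e=O(N^{3/4})$. At the end of phase 2, the state is thus within $CN^{3/4}$ of $(T_jx,0)$, and the links outside $C_j\cup C_{j+1}$ have at least $cN$ flows.

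It remains to reach a state where $C_{j+1}$ is empty, $y=0$, and each link of $C_j$ has at least $\sqrt N$ flows. By Lemma \ref{lyap}(ii) and the bound on $\E\Delta(T)$, the first two conditions are met after a mean time $O(\sqrt N)$. From such a state, make a {\it trial}: run the process for a time $1+4\sqrt N$, and wait until the two conditions hold again. A trial has mean length $O(\sqrt N)$, again by Lemma \ref{lyap}(ii).

Each trial succeeds with probability bounded below. Indeed, for any fixed $m_0$, with probability bounded below its first transitions occur within one time unit and are $m_0$ arrivals at each link of $C_j$. The process then follows the induced chain of the face $C_{j+1}$, in which these links have drift at least $1/2$. For a large fixed $m_0$, the strong law of large numbers shows that, with probability at least $1/2$, they all stay above $t/4$ at every later time $t$.

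The total waiting time therefore has mean $O(\sqrt N)$. With probability at least $1-CN^{-1/4}$, it takes at most $N^{3/4}$ time units and $N^{3/4}$ transitions. Let $\tau$ be its end, truncated at $T+N^{3/4}$.
\ep

We say that a step {\it succeeds} if the event of Lemma \ref{step} occurs. After a success the lemma applies again, with $m$ replaced by $\sqrt N$ and with a new value of $N$ that is at least $cN$.

\paragraph{Proof of Theorem \ref{main}}
Suppose that $U$ halts on $w$, and let $\ell\in[\delta_1,1]$. We use Foster's criterion with stopping times \cite[Chapter 8]{Robert}: the process is positive recurrent if, for all large $|z|$, there is a stopping time $\tau$ with $\E_z\tau\le C|z|$ and $\E_z|Z(\tau)|\le|z|/2$.

Let $\tau_0$ be the hitting time of $\bigcup_j\CC_j(m)$. By Lemma \ref{lyap}(iii), a state where $y=0$ and some cell has bounded content is reached in mean time at most $C(1+|z|)$. From there, the set $\bigcup_j\CC_j(m)$ is reached within one time unit with a probability bounded below in terms of $m$. After a failed attempt, such a state is recovered in bounded mean time. Hence
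$$\E_z\tau_0+\E_z|Z(\tau_0)|\le C_1|z|+C(m),$$
where $C_1$ does not depend on $m$. Put $a=1/(8C_1)$.

Lemma \ref{round} and Proposition \ref{map}(a) give $|T_*^ix|\le C2^{-i}|x|$ for all $x\ge0$. So there is $i_0$ such that any $i_0$ consecutive maps $T_j$ multiply the norm by at most $a$. From $x=X(\tau_0)$, perform $i_0$ steps, stopping after the first failure if there is one, and let $\tau$ be the final time. Then $\tau-\tau_0\le C|x|$.

If all steps succeed, then $|Z(\tau)|\le a|x|+C|x|^{3/4}\le2a|x|$ for large $m$. The probability of a failure tends to 0 as $m\to\infty$, uniformly in $x$, and $|Z(\tau)|$ has conditional second moment at most $C|x|^2$. By the Cauchy--Schwarz inequality, failures contribute at most $a|x|$ to the mean when $m$ is large. Thus $\E_z|Z(\tau)|\le3|z|/8+C(m)$, and the criterion holds. With Proposition \ref{impl}(c), the network is stable for all $\ell\in(0,1]$.

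Suppose now that $U$ does not halt on $w$, and let $\ell\in[\delta,1]$, so that $\gamma\in[1/2,2]$. For a large integer $u$, start from a state $(x^0,0)\in\CC_0(u)$ such that $x^0$ carries $us^*$ and $|x^0|\le Cu$. As long as all steps succeed, let $x^i$ be the state of the ring after $i$ rounds. Let $s_i$ be the vector of absolute signals of the cells $p^+$ of layer 0, and $R_i=\max_{i'\le i}|x^{i'}|\ge u$.

By Lemma \ref{step}, $|x^{i+1}-T_*x^i|\le CR_i^{3/4}$. In particular, each $x^i$ is within $CR_i^{3/4}$ of a state that carries a vector. For large $u$, Lemma \ref{round} then gives
$$
|s_{i+1}-\gamma^d\Phi(s_i)|\le CR_i^{3/4},\qquad|x^{i+1}|\le R_i/2+C|s_i|.
$$
The second inequality implies $R_i\le C\max_{i'\le i}|s_{i'}|$. Proposition \ref{map}(b) now gives $|s_i|\ge cu(3/2)^i$.

The round that starts from $x^i$ reads a cell with $N\ge c|s_i|$. All steps of the next round therefore have $m\ge c|s_i|^{1/2}$, and those of the first round have $m\ge cu^{1/2}$. The probability that some step ever fails is at most
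$$C\sum_{i\ge0}\big(u(3/2)^i\big)^{-1/8},$$
which is less than 1 for large $u$. Each successful step contains a transition, so the steps cover all times. With positive probability the state 0 is never visited, and the network is transient.

To normalize the traffic pattern, add one link with no conflict and with $\rho_k=\sigma_k=1$ and $\alpha_k=2/\delta$. Since the pattern of the other links lies in their capacity region, the new pattern is normalized. The added link is an independent $M/M/1$ queue. It is stable for $\ell<2/(2+\delta)$, hence for $\ell\le1-\delta$, and transient for $\ell\ge1$. Both claims follow.
\ep

\section{Conclusion}

In the flow-level model, flow-aware CSMA achieves the whole capacity of every network. We have shown that the fraction achieved by standard CSMA admits no general computable estimate that improves on the trivial additive error $1/2$. Any approximation with a guaranteed accuracy must therefore restrict the conflict graph or the link parameters.

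This is a worst-case result. Our networks are very large, and their backoff times and flow sizes span many orders of magnitude. We do not know whether it holds for identical links, for conflict graphs arising from positions in the plane, or without time-scale separation. The proof tolerates a common scaling of the arrival rates, but it uses exact equalities between the parameters of different links. Whether undecidability survives independent perturbations of these parameters is also open.

\appendix

\section*{Appendix}

\section*{Proof of Proposition \ref{map}}

\paragraph{A stack machine}
Consider machines with finitely many control states and finitely many stacks of binary symbols. The top symbol of an empty stack is taken to be 2. The control state and the top symbols determine an instruction, or none, in which case the machine stops. An instruction sets the new control state. It may also push a symbol on each stack, pop it if non-empty, clear it, or replace its content by $w$. Such machines simulate Turing machines, so we may assume that $U$ is one of them.

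We build a machine that works in {\it passes}. One stack holds a binary counter, with its least significant bit on top. A pass begins with a {\it marked} instruction, which clears the other stacks and loads $w$ as the input of $U$. The machine then increments the counter and records the number $j$ of carries in unary. It simulates $j$ steps of $U$, stops if $U$ has halted, and otherwise begins a new pass. A pass takes at most $c_1(j+1)$ steps, for an integer $c_1$ independent of $w$.

If $U$ halts on $w$ within $j_0$ steps, then one of any $2^{j_0}$ consecutive increments has at least $j_0$ carries. Every run thus has at most $2^{j_0}+1$ marked steps. This holds from any configuration, even with infinite stacks.

Otherwise, consider the run that starts a pass with empty stacks. It is infinite, and its stacks have height at most $C\log(i+2)$ at step $i$. Any $P$ consecutive passes begun by step $i$ involve at most $P+C\log(i+2)$ carries. The number of marked steps between steps $i'$ and $i\ge i'$ is therefore at least
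\begin{equation}\label{eq:marks}
\frac{i-i'}{2c_1}-C\log(i+2).
\end{equation}

\paragraph{Encoding}
Let $\psi_a(t)=(t+2a+1)/7$. Encode a stack $a_1\cdots a_h$, top first, by $\psi_{a_1}\circ\cdots\circ\psi_{a_h}\circ\psi_2(1/2)$, and the control state number $a$ by $\psi_a(1/2)$. The {\it code} of a configuration is the vector $z$ of these numbers, preceded by a scale coordinate $z_0=1$. (In this proof, $z$ and $e$ are unrelated to the network.)

Each instruction $\iota$ acts on codes by a linear map that preserves $z_0$. Let $A_\iota$ be this map multiplied by $\beta^*$ if $\iota$ is marked, and by $\beta$ otherwise. If $\iota$ applies to the control state and top symbols $(a_l)_{l\ge1}$, put
$$
D_\iota(z)=14\max_{l\ge1}|z_l-\psi_{a_l}(1/2)z_0|,\qquad D=\min_\iota D_\iota.
$$
A code to which $\iota$ applies satisfies $D_\iota\le5z_0/7$. For $\iota\ne\iota'$, we have $D_\iota+D_{\iota'}\ge4z_0$. Moreover, $|z|\le C\max(z_0,D(z))$.

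For $z\ge0$, define
$$
\Psi(z)=\sum_\iota\big(A_\iota z-M(D_\iota(z)-z_0)^+{\bf 1}\big)^+,
$$
where $\bf 1$ is the all-ones vector. Take the integer $M$ so large, uniformly in $w$, that the term $\iota$ vanishes when $D_\iota\ge2z_0$, and that $|\Psi(z)|\le M|z|$ and $14|\Psi(z)|\le M\max(z_0,D(z))$. With an additional error coordinate $e\ge0$, let $\Phi(z,e)=(z',e')$, where
$$
z'=\big(\Psi(z)-M(e-z_0)^+{\bf 1}\big)^+,\qquad
e'=\min\Big(2|z'|,\ M\big(\max(e,D(z))-\tfrac67z_0\big)^+\Big).
$$

Positive parts, minima and maxima can be written with linear combinations and absolute values. The inputs, the outputs and all absolute values are non-negative, so they pass unchanged through further layers with weight 1. Hence $\Phi$ has the required form. Its depth $d$ and the sizes of its layers do not depend on the numerical values of $\beta,\beta^*,M$ or of the code of $w$, and its entries are affine in that code. We take $\beta=2^{-d-1}$ and $\beta^*=2^{4c_1(d+1)}\beta$.

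Call $(z,e)$ {\it regular} if $\max(e,D(z))\le z_0$. In this case $z'=A_\iota z$, for the unique $\iota$ with $D_\iota(z)\le z_0$ when $z\ne0$. If $(z,e)$ is not regular, the choice of $M$ gives $e'=2|z'|$, and then $\Phi(z',e')=0$.

\paragraph{Proof of (a)}
Associate a word with each $t\in[0,1]$ as follows. As long as $t\in\psi_a([0,1])$ with $a\in\{0,1\}$, record $a$ and replace $t$ by $\psi_a^{-1}(t)$. Apply this to the stack coordinates of $z/z_0$. At a non-zero regular point, $A_\iota$ acts on these words exactly as the instruction $\iota$ does. A non-zero regular segment of an orbit thus follows a run of the machine, and has a bounded number of marked steps. Every other step multiplies $z_0$ by $\gamma^d\beta\le1/2$.

If the $i$-th iterate of $s$ is non-zero, the iterates up to $i-2$ are regular. The last of them has norm at most $Cz_0\le C2^{-i}|s|$. Since $\Phi$ is Lipschitz, (a) follows.

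\paragraph{Proof of (b)}
Let $\bar z^i$ be the code of the $i$-th configuration of the infinite run, and $\beta_i$ the multiplier of its instruction. Take $s^*=14(\bar z^0,0)$. Write $s_i=(z^i,e_i)$ and $u_i=z^i_0$. We show by induction on $i$ that each coordinate of $z^i/u_i$ is within $1/98$ of that of $\bar z^i$, that $e_i\le u_i/2$, and that
$$\sum_{i'<i}\Big|\log\frac{u_{i'+1}}{\gamma^d\beta_{i'}u_{i'}}\Big|\le1.$$
Assume this up to $i$. By (\ref{eq:marks}) and the choice of $\beta^*$,
\begin{equation}\label{eq:grow}
u_i\ge c\,2^{i-i'}(i+2)^{-C}u_{i'}\quad\mbox{for all }i'\le i.
\end{equation}
Since $|s_{i'}|\le Cu_{i'}$, the error made at step $i$ is at most $\epsilon_iu_i$, where $\epsilon_i=C(i+2)^C(2^iu)^{-1/4}$.

The induction hypothesis gives $\max(e_i,D(z^i))\le6u_i/7$. So $\Phi$ applies the correct instruction, resets $e$ to 0 and sets the control coordinate exactly. For a stack of height $h$, the error in its normalized coordinate multiplied by $7^h$ is preserved by a push or a pop, and is reset to 0 when the stack is cleared or loaded. Heights are logarithmic, so all normalized errors at step $i+1$ are at most
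$$C\sum_{i'\ge0}(i'+2)^C\epsilon_{i'}\le Cu^{-1/4}.$$
The sum of logarithms satisfies the same bound. This closes the induction for large $u$, and (\ref{eq:grow}) with $i'=0$ gives (b).
\ep

\section*{Proof of Lemma \ref{drift}}

We use the following result of Hajek \cite{Hajek}. Let $V_i\ge0$ be an adapted sequence whose increments have a uniformly bounded conditional exponential moment, and conditional mean at most $-c$ when $V_i>R''$. Then there are $\theta>0$ and $r<1$ such that $\E e^{\theta V_i}\le r^ie^{\theta V_0}+C$, and the hitting time of $[0,R'']$ exceeds $i$ with probability at most $r^ie^{\theta V_0}$. In particular, this hitting time has second moment at most $C(1+V_0)^2$. The moment condition holds for Lipschitz functions of $Z$ sampled at regular times, because transition rates are bounded.

By Proposition \ref{impl}(a) and concavity of the square root, $\LL\|y\|\le-c$ outside a finite set of values of $y$. The time to reach this set, truncated at $T$, has mean at least $c\min(|y|,T)-C$, since rates are bounded. After that time the mean of $\|Y\|$ stays bounded, by Hajek's result. Hence
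$$
\E\|Y(T)\|-\|y\|\le C_2-c_2\min(|y|,T).
$$
From any bounded set of values of $y$, the auxiliary links all empty within one time unit, with $x$ unchanged, with probability bounded below. So the hitting time of $\{y=0\}$ has mean at most $C|y|$.

Apply the hypothesis of the lemma from that hitting time on. If $F(x)$ is large compared with $T$, the process stays in $\{F\ge R\}$ on $[0,T]$ with probability close to 1. Dynkin's formula then gives constants $c_3,C_3$ such that, for all large $T$ and $F(x)\ge R(T)$,
$$
\E F(X(T))-F(x)\le-c_3T+C_3\min(|y|,T).
$$
We may take $C_3\ge\sup|\LL F|$, so that the left-hand side is at most $C_3T$ in all states.

Let $V=F+(2C_3/c_2)\|y\|$. For a large fixed $T$, we get $\E V(Z(T))-V(z)\le-1$ whenever $F(x)\ge R(T)$ or $|y|\ge T$, hence whenever $V$ exceeds some $R'$. Hajek's result bounds the second moment of the hitting time of $\{V\le R'\}$. From this set, $\{F\le R',\,y=0\}$ is reached within one time unit with probability bounded below. The number of attempts has a geometric tail, and the time between two attempts has a bounded conditional second moment. The lemma follows.
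\ep

\end{document}
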